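# Noise Disturbance Removes the Dimension Barrier of Encoding GANs

Claude

*Autonomous unpublished manuscript*

## A. Potential Solutions

Feng et al. (2021a) show that a generator and an encoder that invert each other cannot both be continuous if the latent dimension $d$ differs from the data dimension $n$. They suggest two remedies, noise disturbance and adaptive latents, and leave the theory of the first one open.

When $d>n$, noise can fill the spare latent directions. We treat the case $d<n$, where no direction is spare, and ask for three properties at once:

- the generator is continuous and recovers every data point exactly from each of its codes;
- the codes have exactly the prescribed latent distribution;
- the law of the code is a Lipschitz function of the data point in the Wasserstein distance $W_p$, for a given $1<p<\infty$.

The last property is the analogue, for a noisy encoder, of a bounded gradient.

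**Noise disturbance** Three latent coordinates suffice for data of any dimension. For uniform data on a cube, the encoder can be a coordinate projection plus arbitrarily small noise, with Lipschitz constant at most $8$ whatever $n$ is (Theorem 1). For a closed data manifold and a uniform or Gaussian latent, the three properties can be met **if and only if $d\ge3$ and the manifold has finite fundamental group** (Theorem 2). The generator still obeys an uncertainty principle, in which $d-1$ takes the place of $d$ (Theorem 3). The kind of noise matters: a continuous network fed with independent noise cannot be such an encoder (Corollary 1).

**Adaptive latents** If the latent distribution may also be chosen, an explicit construction gives generators with any Hölder exponent below $(d-1)/n$ (Theorem 4). No exponent above $(d-1)/(n-1)$ is possible. We do not close this gap. For a fixed latent distribution we prove continuity of the generator without a rate. All results concern existence rather than training.

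**Earlier work** Rubenstein et al. (2018) study random encoders under dimension mismatch experimentally. Feng et al. (2021b) show that noise in the generator lets it approximate manifolds of higher dimension, without constructing an exact encoder. Kvalheim & Sontag (2024; 2025) give approximate reconstruction outside small sets, and topological obstructions, for deterministic encoders.

The closest mathematical results are topological. Milyutin (1966) constructs dimension-raising maps with weakly continuous random right inverses; see Possobon & Rodrigues (2022) for the continuity of disintegrations. Walsh (1975; 1976) shows that a map from a compact connected PL manifold of dimension at least three to a compact connected polyhedron is homotopic to an open surjection exactly when its image in $\pi_1$ has finite index. The criterion in Theorem 2 is thus his criterion for open maps. What is new here is Lipschitz control of the inverse of a dimension-raising map, with both distributions prescribed. Other borrowed ideas are credited where they are used.

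## B. Preliminaries

Tab. S1 lists the notation.

*Table S1. Notation.*

| Object | Symbol |
|---|---|
| Data space, latent space | $\mathcal X,\ \mathcal Z$ |
| Their dimensions and distributions | $n,\ d$ and $\mathbb P_{\mathcal X},\ \mathbb P_{\mathcal Z}$ |
| Law of the code of $x$ | $\kappa_x$ |
| Underlying generator, generator network | $g,\ G$ |
| Mean of $f$ over a set $Q$ | $\langle f\rangle_Q$ |
| Positive constants that may change from line to line | $c,\ C$ |

**Definition 1 (Stable Encoder).** *A noisy encoder assigns a probability measure $\kappa_x$ on $\mathcal Z$ to each $x\in\mathcal X$. It is $A$-stable if*

$$W_p(\kappa_x,\kappa_y)\le A\operatorname{dist}(x,y)\qquad\forall x,y\in\mathcal X,\tag{S1}$$

*and stable if this holds for some finite $A$.*

**Definition 2 (Perfect Pair).** *A noisy encoder $\kappa$ and a continuous map $g:\mathcal Z\to\mathcal X$ form a perfect pair if*

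$$\kappa_x(g^{-1}(x))=1\quad\forall x\in\mathcal X,\qquad \int\kappa_x\,d\mathbb P_{\mathcal X}(x)=\mathbb P_{\mathcal Z}.\tag{S2}$$

*We write $\mathcal Z\Rightarrow\mathcal X$ if there is a perfect pair with a stable encoder.*

For a perfect pair, the encoder and the generator induce the same joint law of $(x,z)$. This is the global optimum of the bidirectional GAN objective (Donahue et al., 2017; Dumoulin et al., 2017).

**Assumption 1.** *The following conventions hold throughout.*

- *The exponent $p\in(1,\infty)$ is fixed, and $1/p+1/q=1$.*
- *Cubes carry the Euclidean distance and, unless stated otherwise, the uniform distribution.*
- *The function $\psi:\mathbb R\to[0,1]$ is a smooth nondecreasing step that vanishes on $(-\infty,-1/3]$, with $\psi(-u)=1-\psi(u)$ and $\psi'\le C(\psi(1-\psi))^{1/q}$. The usual step built from $e^{-1/u}$ qualifies.*

**Remark 1.** *For $p=1$, Eq. (S1) allows codes to jump between distant regions. For $p>1$, Proposition 1 below shows that the code can follow any Lipschitz edit of the data along a continuous path.*

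## C. Proof to Theorems

### C.1. Proof to Theorem 1

**Theorem 1.** *Let $3\le d<n$, $\mathcal X=[0,1]^n$ and $\mathcal Z=[0,1]^d$. For every $\sigma>0$ there is a perfect pair $(\kappa,g)$ such that $\kappa$ is $8$-stable and*

$$|z-(x_1,\dots,x_d)|\le\sigma\qquad\forall x\in\mathcal X,\ z\in\operatorname{supp}\kappa_x .$$

*Proof.* Since $W_p$ increases with $p$, we may assume $p\ge2$. We may also assume $d=3$: the coordinates $x_4,\dots,x_d$ can be copied into the code, and Minkowski's inequality in $L^{p/2}$ shows that this preserves the constant $8$.

We make the code determine the data one coordinate at a time. The conditional quantiles of that coordinate are divided into labels, and each label receives its own region of $\mathcal Z$. There are infinitely many steps, so mass must be able to move within these regions at almost unchanged speed. We therefore first make the motion planar, and then use regions consisting mostly of slabs parallel to it.

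#### C.1.1. States

**Proposition 1** (Ambrosio et al., 2008, Theorems 8.2.1 and 8.3.1)**.** *Let $\mu_t$ be a weakly continuous curve of probability measures on $\mathbb R^d$ with finite $p$-th moments, defined on a compact interval.*

1. *If $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, then $W_p(\mu_a,\mu_b)\le\int_a^b\|v_t\|_{L^p(\mu_t)}\,dt$.*
2. *If the curve is Lipschitz in $W_p$, there is a random continuous path whose position at time $t$ has law $\mu_t$.*

A *state* is a pair $(\rho,J)$. Here $\rho\ge0$ is a density on $\mathcal X\times\mathcal Z$ with uniform marginals, and the flux $J=J^\xi(x,z)\in\mathbb R^3$ is linear in $\xi\in\mathbb R^n$. From now on $\xi$ is a unit vector and is usually suppressed. We require $\rho$, $\nabla_x\rho$ and $J$ to be bounded, Borel and continuous in $x$, and

$$\partial_\xi\int f\rho\,dz=\int\nabla f\cdot J\,dz\quad\forall f\in C^1(\mathcal Z),\qquad |J|\le C\rho^{1/q}.\tag{S3}$$

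The *speed* of the state is

$$\|J\|=\sup_{x,\xi}\Big(\int|J|^p\rho^{1-p}\,dz\Big)^{1/p}.\tag{S4}$$

The integrand is read as $0$ where $\rho=0$. It is bounded by Eq. (S3), and it is convex in $(\rho,J)$. By Proposition 1, the encoder $\rho(x,z)\,dz$ is $\|J\|$-stable.

Let $\nu=(\Omega_1,\Omega_2,\Omega_3)$ be disjoint open subsets of $(0,1)^3$ of total volume one. Let $J_\nu$ equal the $l$-th component of $J$ on $\Omega_l$. The *defect* of the state is $D(J)=\inf_\nu\|J_\nu\|$. It measures how far the flux is from lying in a coordinate plane at each $z$.

For a compact set $\mathcal S\subset\mathcal X\times\mathcal Z$, put

$$\omega_i(\mathcal S,\delta)=\max\{|x_i-y_i|:(x,z),(y,w)\in\mathcal S,\ |z-w|\le\delta\}.$$

By compactness, $\omega_i(\mathcal S,\delta)$ tends to $\omega_i(\mathcal S):=\omega_i(\mathcal S,0)$ as $\delta\to0$.

**Proposition 2 (Refinement).** *Let $(\rho,J)$ be a state with support $\mathcal S$. Let $1\le i\le n$, $0<\theta<1/2$ and $\gamma>0$. There is a state $(\rho',J')$ with support $\mathcal S'$ such that:*

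1. *$\|J'\|\le(1+2\theta)\|J\|+2D(J)/\theta+\gamma$, and $D(J')\le\gamma$;*
2. *$\omega_i(\mathcal S')\le\gamma$;*
3. *each point of $\mathcal S'$ differs from some point of $\mathcal S$ by at most $\omega_i(\mathcal S)+\gamma$ in $x_i$, and by at most $\gamma$ in $z$ and in each other coordinate of $x$.*

We prove this in C.1.2–C.1.4. The parameters are chosen in the order $\nu,s,N,h,\tau,\beta,P,\lambda,h'$.

#### C.1.2. Smoothing and labelling

Choose $\nu$ with $\|J_\nu\|$ close to $D(J)$. Put $r=\omega_i(\mathcal S)+\gamma$, and take $s<\gamma/2$ so small that $\omega_i(\mathcal S,2s)<r$.

Extend the state to $\mathbb R^n\times\mathbb R^3$ by reflection in the faces of the cubes, reflecting $\xi$ and $J$ along with the points. Then $\partial_\xi\rho+\operatorname{div}J=0$ in the sense of distributions. Let $\eta$ be the normalized bump $\exp(-1/(1-|y|^2))$, rescaled to the ellipsoid with semi-axis $r$ in $x_i$ and semi-axis $s$ in all other coordinates.

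The convolution $(\rho^*,J^*)=(\rho*\eta,J*\eta)$ is a smooth state, and the normal component of $J^*$ vanishes on $\partial\mathcal Z$. By Jensen's inequality, the constant in Eq. (S3) does not increase, and

$$\|J^*\|\le\|J\|,\qquad\|J^*_\nu\|\le\|J_\nu\|+o(1)\quad(s\to0).$$

The last error comes from the points of $\Omega_l$ within $s$ of $\partial\Omega_l$. Since $|\nabla\eta|\le C\eta^{1/q}$, Hölder's inequality also gives $|\nabla J^*|\le C(\rho^*)^{1/q}$.

Let $U(t,z)$ be the distribution function of $x_i$ given $z$ under $\rho^*$. It is smooth. We show that its quantiles are continuous. The conditional density is positive exactly at those $t\in[0,1]$ for which

$$|t-y_i|<r\sqrt{(1-|z-w|^2/s^2)_+}\quad\text{for some }(y,w)\in\mathcal S.\tag{S5}$$

Some point of $\mathcal S$ has $w=z$. Its interval in Eq. (S5) contains every centre $y_i$ with $|w-z|\le2s$, because $\omega_i(\mathcal S,2s)<r$. Hence Eq. (S5) defines a single interval $(t_-(z),t_+(z))$ of $\mathbb R$.

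For $z$ within $s/2$ of a fixed $z_0$, the endpoint $t_+(z)$ is the supremum of $y_i+r\sqrt{(1-|z-w|^2/s^2)_+}$ over all $(y,w)\in\mathcal S$ with $|w-z_0|\le3s/2$. This family is equicontinuous, so $t_+$ is continuous. The same holds for $t_-$.

Thus $(t,z)\mapsto(U(t,z),z)$ is continuous and injective on the compact set $\{t\in[0,1],\ t_-(z)\le t\le t_+(z)\}$, and its inverse is uniformly continuous. Choose an integer $N$ such that, for $(x,z),(y,w)\in\operatorname{supp}\rho^*$,

$$|U(x_i,z)-U(y_i,w)|\le3/N\ \text{ and }\ |z-w|\le1/N\quad\Longrightarrow\quad|x_i-y_i|\le\gamma.\tag{S6}$$

Set $\psi_0=1$, $\psi_N=0$, and $\psi_j(u)=\psi(Nu-j)$ for $0<j<N$. The functions $\chi_j=\psi_{j-1}-\psi_j$, $1\le j\le N$, form a partition of unity on $[0,1]$, and each has integral $1/N$. Define

$$\rho^j=\chi_j(U)\rho^*,\qquad J^j=\chi_j(U)J^*,\qquad T^j=\psi_j'(U)\,(\rho^*\partial_\xi U+J^*\cdot\nabla_zU).$$

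Given $z$, the variable $U$ is uniform. Using this and the bound on $\psi'$, we obtain

$$\partial_\xi\rho^j+\operatorname{div}J^j=T^{j-1}-T^j,\qquad\int\rho^j\,dx=1/N,\tag{S7}$$

$$|J^j|+|\nabla_zJ^j|\le C(\rho^j)^{1/q},\qquad|T^j|\le C\min(\rho^j,\rho^{j+1})^{1/q},\tag{S8}$$

with $T^0=T^N=0$. For a labelled family we sum the integrals in Eq. (S4) over $j$. Since $\sum_j\chi_j=1$, labelling changes neither $\|J^*\|$ nor $\|J^*_\nu\|$.

#### C.1.3. Making the flux planar

Divide $\mathcal Z$ into cubes of side $h$, with $4h<\min(1/N,\gamma)$. On each cube $Q$, replace $\rho^j$ and $T^j$ by their means $\bar\rho^j$ and $\bar T^j$. Replace $J^j$ by its interpolant $\bar J^j$ in the sense of Raviart & Thomas (1977). Its $l$-th component is the affine function of $z_l$ that matches the means of $J^j_l$ on the two faces normal to $e_l$.

Normal components agree across faces and vanish on $\partial\mathcal Z$. Eq. (S7) is preserved by the divergence theorem, and the bound on $T^j$ is preserved by Jensen's inequality.

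The mean of a smooth function $f$ on a face of $Q$ differs from $\langle f\rangle_Q$ by at most $h\langle|\nabla f|\rangle_Q$. Therefore Eq. (S8) gives

$$|\bar J^j-\langle J^j\rangle_Q|\le Ch(\bar\rho^j)^{1/q}.$$

By Jensen's inequality, $\|\bar J\|\le\|J\|+O(h)$. The cubes that do not lie in a single $\Omega_l$ have total volume $o(1)$. We may thus change $\nu$ to a $\bar\nu$ that selects one component on each cube, with $\|\bar J_{\bar\nu}\|\le\|J^*_\nu\|+o(1)$ as $h\to0$.

Next we add a divergence-free oscillation, as in convex integration (De Lellis & Székelyhidi, 2009). Consider a cube $Q$ on which $\bar\nu$ selects the third component. The other cases follow by permuting coordinates.

Choose smooth, nonnegative, $1$-periodic functions $a_2,a_3$ of mean one, with

$$a_2\le1+2\theta,\quad a_2=0\text{ on }[0,\theta],\qquad a_3\le2/\theta,\quad a_3=0\text{ on }[\theta,1].$$

This is possible because $(1-\theta)(1+2\theta)>1$. Let $A_l$ be a periodic primitive of $a_l-1$. Let $0\le\beta\le1$ be smooth, compactly supported inside $Q$, and equal to $1$ on a subcube $Q'$ of relative volume $1-\tau$. For a small period $P$, put

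$$\Psi_l=P\beta\,\bar J^j_l\,A_l(z_1/P)\quad(l=2,3),\qquad \tilde J^j=\bar J^j+(-\partial_2\Psi_2-\partial_3\Psi_3,\ \partial_1\Psi_2,\ \partial_1\Psi_3).$$

The divergence and the boundary values are unchanged. Moreover,

$$\tilde J^j=\big(\bar J^j_1,\ (1-\beta+\beta a_2)\bar J^j_2,\ (1-\beta+\beta a_3)\bar J^j_3\big)+O(P)(\bar\rho^j)^{1/q},$$

where $a_l$ is evaluated at $z_1/P$. On $Q'$ the last two components have no error term, since $\bar J^j_2$ and $\bar J^j_3$ do not depend on $z_1$. So $Q'$ is divided into slabs, on each of which one of these two components vanishes.

With the errors so far made small enough, we have three facts.

- The speed satisfies $\|\tilde J\|\le(1+2\theta)\|J\|+2D(J)/\theta+\gamma/2$.
- There are disjoint open sets $\Omega'_1,\Omega'_2,\Omega'_3$, of total volume at least $1-\tau$, such that $\tilde J^j_l=0$ on $\Omega'_l$ for all $j,x,\xi$.
- We have $|\tilde J^j|\le C_1(\bar\rho^j)^{1/q}$ with $C_1$ **independent of $\tau$**, because $P$ is chosen after $\beta$.

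Inside each cube we also have $|\nabla_z\tilde J^j|\le C(\bar\rho^j)^{1/q}$, with a constant depending on all choices made so far.

#### C.1.4. Separating the labels

For a probability vector $\lambda=(\lambda_0,\dots,\lambda_3)$ and $u\in[0,1]^3$, put

$$\varphi_\lambda(u)=\lambda_0\operatorname{median}(u_1,u_2,u_3)+\sum_{l=1}^3\lambda_lu_l,\qquad H_\lambda(u)=\operatorname{vol}\{\varphi_\lambda\le\varphi_\lambda(u)\}.\tag{S9}$$

The orderings of the coordinates divide the unit cube into six simplices. On each of them $\varphi_\lambda$ is linear and nonconstant. Its level sets are therefore null, so $H_\lambda(u)$ is continuous in $(\lambda,u)$ and $H_\lambda$ is uniformly distributed on $[0,1]$.

Choose a continuous field $\lambda(z)$ of probability vectors as follows. For $l=1,2,3$, the function $\lambda_l$ has compact support in $\Omega'_l$ and equals $1$ on an open set $\Omega''_l$. The sets $\Omega''_l$ have total volume at least $1-2\tau$.

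Refine the grid into closed cubes $R$ of side $h'$. On $R$, define

$$H(z)=H_{\lambda(z_R)}(u(z)),\qquad u_l(z)=\operatorname{dist}(z_l/h',2\mathbb Z),$$

where $z_R$ is the centre of $R$. For small $h'$, the values of $H$ from touching cubes differ by at most $1/(4N)$ at common points. Divide each $R$ into $N$ *bands* of equal volume,

$$\mathcal B_{R,j}=\{z\in R:(j-1)/N\le H(z)\le j/N\}.$$

We join the bands by two kinds of oriented edges.

- A *label edge* goes from $\mathcal B_{R,j}$ to $\mathcal B_{R,j+1}$. Its weight is the value of $\bar T^j$ on $R$.
- A *face edge* goes from $\mathcal B_{R,j}$ to $\mathcal B_{R',j}$, where $R'=R+h'e_l$ and $\lambda_l$ vanishes at both centres. Its weight is the mean of $\tilde J^j_l$ on the common face, divided by $h'$.

For small $h'$, an interior face normal to $e_l$ that has no edge lies in $\Omega'_l$. It carries no flux.

By Lemma 2, each edge $e$ from $\mathcal B$ to $\mathcal B'$ has a vector field $F_e$ that vanishes outside $\mathcal B\cup\mathcal B'$ and satisfies

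$$\operatorname{div}F_e=N(1_{\mathcal B}-1_{\mathcal B'})\ \text{ in }\mathbb R^3,\qquad|F_e|\le C_Nh'.\tag{S10}$$

We make a specific choice when both cubes of a face edge in direction $e_l$ lie in one $\Omega''_k$. Then $k\ne l$, and the two bands are adjoining slabs normal to $e_k$. If the common face is $z_l=t$, we take

$$F_e=N(h'-|z_l-t|)\,1_{\mathcal B\cup\mathcal B'}\,e_l.\tag{S11}$$

Writing $w_e$ for the weights, define

$$\rho'=N\bar\rho^j\ \text{ on }\mathcal B_{R,j},\qquad J'=\sum_ew_eF_e.$$

Both marginals of $\rho'$ are uniform, by Eq. (S7) and the equal volumes of the bands. The distribution $\operatorname{div}J'$ is the function that equals

$$N\big(\langle\operatorname{div}\tilde J^j\rangle_R+\bar T^j-\bar T^{j-1}\big)=-\partial_\xi\rho'$$

on $\mathcal B_{R,j}$. Each band meets at most eight edges, so $|J'|\le C_2(\rho')^{1/q}$ with $C_2$ independent of $\tau$ and $h'$. Thus $(\rho',J')$ is a state.

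Call $R$ *good* if it and all its neighbours lie in one $\Omega''_k$. On a good cube, the fields in Eq. (S11) interpolate the face means of $\tilde J^j$, and the label edges contribute $O(h')(\bar\rho^j)^{1/q}$. Hence

$$J'=N\langle\tilde J^j\rangle_R+O(h')(\bar\rho^j)^{1/q}\quad\text{on }\mathcal B_{R,j}.$$

The $k$-th component of the main term is zero. By Jensen's inequality, the main term contributes at most $\int_R|\tilde J^j|^p(\bar\rho^j)^{1-p}\,dz$ to the integral in Eq. (S4). For small $h'$, the cubes that are not good have total volume at most $3\tau$. Therefore

$$\|J'\|\le\|\tilde J\|+C_2(3\tau)^{1/p}+O(h'),\qquad D(J')\le C_2(3\tau)^{1/p}+O(h').$$

Taking first $\tau$ and then $h'$ small proves part 1 of Proposition 2.

Let $(x,z)\in\mathcal S'$. Then $z$ lies in some $\mathcal B_{R,j}$ for which there is a point $(x,w)\in\operatorname{supp}\rho^*$ with $|z-w|\le2h$ and $U(x_i,w)\in\operatorname{supp}\chi_j$. This gives part 3.

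Two bands containing the same $z$ have labels differing by at most one. The corresponding values of $U$ then differ by at most $3/N$, and Eq. (S6) gives part 2. This proves Proposition 2.

#### C.1.5. Passing to the limit

Start with the encoder $\delta_{(x_1,x_2,x_3)}$, which moves with velocity $(\xi_1,\xi_2,\xi_3)$. Reflect it and convolve with a round bump of small radius $s_0$. This gives a state of speed and defect at most $1$. On its support $\mathcal S_0$ we have $|x_i-z_i|\le2s_0$ for $i\le3$.

At step $k\ge1$, apply Proposition 2 with $i=i_k\equiv k\pmod n$ and parameters $\theta_k,\gamma_k$. Call the new support $\mathcal S_k$. Take $\theta_1=1/3$ and $\theta_k=10^{-3}2^{-k}$ for $k\ge2$. Choose the tolerances successively so that

$$\gamma_k\le10^{-3}2^{-k}\theta_{k+1},\qquad\gamma_{k+1}\le\gamma_k/2,\qquad\omega_{i_k}(\mathcal S_k,4\gamma_{k+1})\le2\gamma_k.\tag{S12}$$

The speeds $V_k$ satisfy $V_1\le23/3+\gamma_1$ and

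$$V_k\le(1+2\theta_k)V_{k-1}+2\gamma_{k-1}/\theta_k+\gamma_k.$$

Hence $V_k<8$ for all $k$. By the Arzelà–Ascoli theorem, a subsequence of the encoders converges uniformly in $W_p$ to an $8$-stable encoder $\kappa$. Its joint law has uniform marginals. Let $\mathcal S_\infty$ be the support of that law.

Trace points of later supports back to $\mathcal S_k$ by part 3 of Proposition 2. The steps after $k$ move $z$ by at most $2\gamma_{k+1}$ in total. Before step $k+n$ they move $x_{i_k}$ by at most $\gamma_k$. So Eq. (S12) gives $\omega_{i_k}(\mathcal S_{k+n-1})\le4\gamma_k$. It follows that all steps after $k$ together move $x_{i_k}$ by at most

$$\sum_{j\ge0}4\gamma_{k+jn}+\sum_{j>k}\gamma_j\le9\gamma_k.$$

These bounds pass to the limit, and Eq. (S12) yields $\omega_{i_k}(\mathcal S_\infty)\le20\gamma_k$. Thus $\omega_i(\mathcal S_\infty)=0$ for every $i$.

The compact set $\mathcal S_\infty$ projects onto $\mathcal Z$, so it is the graph of a continuous map $g:\mathcal Z\to\mathcal X$. Since $\kappa$ is continuous, $\{x\}\times\operatorname{supp}\kappa_x\subset\mathcal S_\infty$ for every $x$. Hence $(\kappa,g)$ is perfect.

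For $i\le3$, the same estimates give $|x_i-z_i|\le C(s_0+\gamma_1)$ on $\mathcal S_\infty$, with an absolute constant $C$. Taking $s_0$ and $\gamma_1$ small completes the proof. □

### C.2. Proof to Theorem 2

**Theorem 2.** *Let $\mathcal X$ be a closed connected smooth Riemannian $n$-manifold with a smooth positive probability density. Let $d<n$, and let $\mathbb P_{\mathcal Z}$ be uniform on $[0,1]^d$ or standard Gaussian on $\mathbb R^d$. A perfect pair with a stable encoder exists if and only if $d\ge3$ and $\pi_1(\mathcal X)$ is finite.*

*Proof.* Part I proves necessity and Part II proves sufficiency.

#### C.2.1. Part I

Let $x_t$ be a Lipschitz path in $\mathcal X$. Proposition 1 gives a random continuous path $z_t$ with laws $\kappa_{x_t}$. Almost surely $g(z_t)=x_t$ for all rational $t$, and hence for all $t$. In particular, $\kappa_{x_0}$-almost every point is the starting point of a lift of the path.

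Since $\mathcal Z$ is simply connected, $g$ lifts to a map $\tilde g$ into the universal cover of $\mathcal X$. The law of $\tilde g$ under $\kappa_{x_0}$ is a probability measure on the fibre over $x_0$. Applying the preceding paragraph to loops shows that this measure is invariant under monodromy. Monodromy is transitive, so the fibre is finite. Thus $\pi_1(\mathcal X)$ is finite.

If $d=1$, take uncountably many disjoint segments in a chart of $\mathcal X$. Their lifts are disjoint nondegenerate intervals of $\mathbb R$, which is impossible. For $d=2$ we use the following result. A *triod* is a set homeomorphic to the letter Y.

**Proposition 3** (Moore, 1928)**.** *Every family of pairwise disjoint triods in the plane is countable.*

As $n\ge3$, a chart of $\mathcal X$ contains uncountably many disjoint triods with straight legs. The three legs of each can be lifted from a common starting point. The lift is a continuous section of $g$, so its image is again a triod. These images are pairwise disjoint, contradicting Proposition 3.

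#### C.2.2. Part II

The relation $\Rightarrow$ is transitive by Lemma 1. We first reduce to a cube.

For the Gaussian, cut $\mathbb R$ at the points $\pm\sqrt k$, $k\ge0$. Map each interval onto $[0,1]$ by its conditional distribution function, alternating orientations. This map is continuous, and its inverse branches are $\sqrt e$-Lipschitz. Choosing a branch with probability equal to the mass of its interval gives $\mathbb R\Rightarrow[0,1]$.

Use this in three coordinates, and let the encoder sample the other coordinates independently. For either latent distribution, Theorem 1 then gives

$$\mathcal Z\Rightarrow[0,1]^3\Rightarrow[0,1]^{3+n}.$$

A finite covering of $\mathcal X$, with the lifted metric and density, has a $1$-stable encoder: choose a preimage uniformly. It therefore remains to prove $[0,1]^{3+n}\Rightarrow\mathcal X$ for simply connected $\mathcal X$.

**Proposition 4** (Walsh, 1975; 1976)**.** *A map from a compact connected PL manifold of dimension at least three to a compact connected polyhedron is homotopic to a surjection with connected fibres if it is onto on $\pi_1$.*

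Put $\mathcal Y=[0,1]^3$. Apply Proposition 4 to $S^3=\mathcal Y/\partial\mathcal Y$. We obtain a continuous surjection $f:\mathcal Y\to\mathcal X$ with connected fibres. By compactness, preimages of connected sets under $f$ are connected.

Fix $r>0$ with $3r$ below the injectivity radius, and let $\epsilon\ll r$. Take a smooth map $f_0$ within $\epsilon$ of $f$, and define

$$\Delta(x,y)=\min_{w\in\mathcal Y}\big[\operatorname{dist}(x,f(w))+\Lambda|y-w|\big],\qquad\phi=(r-\Delta)_+.$$

For large $\Lambda$, every minimizer satisfies $\operatorname{dist}(f(w),f_0(y))\le2\epsilon$. Consequently $|\Delta(x,y)-\operatorname{dist}(x,f_0(y))|\le2\epsilon$.

The function $\phi$ is Lipschitz, and $\max_y\phi(x,y)=r$ for every $x$. For $0\le a<r$, the set $\{y:\phi(x,y)>a\}$ is a union of balls of $\mathcal Y$, one centred at each point of the connected set $f^{-1}(B(x,r-a))$. It is therefore connected.

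Choose a smooth orthonormal frame along $f_0$, and write $x=\exp_{f_0(y)}\zeta$, where $\zeta=tv$ and $|v|=1$. For small $\epsilon$, the distance from $x$ to any point within $2\epsilon$ of $f_0(y)$ increases with $t\in[r/2,2r]$ at rate at least $1/2$. The same then holds for $\Delta$. Thus $\phi>0$ exactly when $t<t_*(v,y)$, where $t_*$ is continuous and within $2\epsilon$ of $r$.

Put $s=4p$, and let

$$m(v,y)=\int_0^{2r}\phi^st^{n-1}\,dt,\qquad M=\max m.$$

Take a smooth $b\ge0$ supported in $[r/4,r/2]$ with $\int b(t)t^{n-1}dt=1$. Define

$$\varrho(\zeta,y)=\phi^s+b(t)\big(M|v|_\infty^{-n}-m(v,y)\big).$$

This function is Lipschitz and comparable to $\phi^s$. Along each ray, $\int\varrho\,t^{n-1}dt=M|v|_\infty^{-n}$. Give the compact set $\mathcal W=\{(y,tv):0\le t\le t_*(v,y)\}$ the probability density proportional to $\varrho$.

Consider the map

$$(y,\zeta)\longmapsto\Big(y,\ \zeta\Big[\frac1M\int_0^1\varrho(u\zeta,y)u^{n-1}\,du\Big]^{1/n}\Big).\tag{S13}$$

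It is Lipschitz, since the bracket is Lipschitz and bounded below. In polar coordinates, one sees that it is a bijection from $\mathcal W$ onto $\mathcal Y\times[-1,1]^n$ and carries the density to the uniform one. Its inverse is continuous by compactness. Hence $[0,1]^{3+n}\Rightarrow\mathcal W$.

In the coordinates $(x,y)$, the density on $\mathcal W$ is comparable to $\phi^s$, and its local Lipschitz constant in $x$ is at most $C\phi^{s-1}$. Its marginal $\rho_0(x)$ is positive and Lipschitz, so the conditional density of $y$ given $x$ obeys the same bounds. By Lemma 3, this conditional law is stable. Since $\zeta$ is a Lipschitz function of $(x,y)$, the generator $(y,\zeta)\mapsto\exp_{f_0(y)}\zeta$ gives $\mathcal W\Rightarrow(\mathcal X,\rho_0)$.

Finally we apply the argument of Moser (1965). Let $\rho_1$ be the data density, and solve $\operatorname{div}\nabla u=\rho_0-\rho_1$. By Schauder theory, $u\in C^2$. The field $\nabla u/((1-t)\rho_0+t\rho_1)$ is thus Lipschitz. Its time-one flow is bi-Lipschitz and carries $\rho_0$ to $\rho_1$. This completes the chain. □

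### C.3. Proof to Theorem 3

**Theorem 3.** *Let $\mathcal X=[0,1]^n$ and $\mathcal Z=[0,1]^d$ with $d<n$. Let $\kappa$ be a stable encoder.*

1. *Suppose that $G:\mathcal Z\to\mathbb R^n$ is $L$-Lipschitz, $0<\epsilon\le1\le L$, and $|G(z)-x|\le\epsilon$ for all $x$ and all $z\in\operatorname{supp}\kappa_x$. Then, whatever the latent distribution and the stability constant,*
$$L^{d-1}\epsilon^{\,n-d}\ge c(n,d)>0.\tag{S14}$$
2. *If $(\kappa,g)$ is perfect for the uniform distributions and $g$ is $\alpha$-Hölder, then $\alpha\le(d-1)/n$.*

Covering arguments of the kind used by Feng et al. (2021a, Theorem 3) give only $L^d\epsilon^{n-d}\ge c$. Without an encoder, surjections between the cubes attain the exponent $d/n$ (Badger & Palmer, 2026).

*Proof.*

#### C.3.1. Part I

We adapt the slicing argument of Kolmogorov and Barzdin (see Gromov & Guth, 2012). Put $\delta=\epsilon/L$ and $u_k(x)=\kappa_x\{z_1<k\delta\}$ for $0\le k\le K=\lfloor1/\delta\rfloor+1$. Then $u_0=0$ and $u_K=1$.

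Let $\mathcal E_k$ be the closed $\epsilon$-neighbourhood of the image under $G$ of the slab $\{|z_1-k\delta|\le\delta\}$. It is covered by $C\delta^{1-d}$ balls of radius $C\epsilon$. For $x,y\notin\mathcal E_k$, neither $\kappa_x$ nor $\kappa_y$ gives mass to the slab. Hence

$$\delta^p|u_k(x)-u_k(y)|\le W_p(\kappa_x,\kappa_y)^p\le A^p|x-y|^p.$$

Since $p>1$, the function $u_k$ is constant along every segment that avoids $\mathcal E_k$.

Join two independent uniform points of $\mathcal X$ by changing one coordinate at a time. Each leg lies on a uniformly distributed axis-parallel line. So the path meets $\mathcal E_k$ with probability at most $C\delta^{1-d}\epsilon^{n-1}$.

Suppose this bound is below $1/10$. By Fubini's theorem, $u_k$ equals a constant $a_k$ on a set $\mathcal V_k\subset\mathcal X\setminus\mathcal E_k$ of volume at least $9/10$. On the nonempty set $\mathcal V_k\cap\mathcal V_{k+1}$ we have $u_k=u_{k+1}$. Thus all $a_k$ are equal, contradicting $a_0=0$ and $a_K=1$. This proves Eq. (S14).

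#### C.3.2. Part II

We first use a transfer argument to show that some fibre of $g$ contains a continuum with more than one point.

**Proposition 5** (see Bredon, 1997)**.** *If $g:\mathcal K\to\Sigma$ is a continuous map of compact metric spaces with totally disconnected fibres, then $H^*(\Sigma;g_*\mathbb R)\cong H^*(\mathcal K;\mathbb R)$ in sheaf cohomology. Moreover, $H^d(\mathcal K;\mathbb R)=0$ for every compact $\mathcal K\subset\mathbb R^d$.*

Suppose that all fibres are totally disconnected. Take a round $d$-sphere $\Sigma\subset\mathcal X$, and put $\mathcal K=g^{-1}(\Sigma)$.

Let $\mathcal V\subset\Sigma$ be open, and let $f$ be locally constant on $g^{-1}(\mathcal V)$. On the preimage of a closed cap in $\mathcal V$, compactness gives $|f(z)-f(w)|\le C|z-w|^p$. Hence on that cap

$$\Big|\int f\,d\kappa_x-\int f\,d\kappa_y\Big|\le C|x-y|^p.$$

So $x\mapsto\int f\,d\kappa_x$ is locally constant. Integration therefore defines a sheaf morphism $g_*\mathbb R\to\mathbb R$ that splits the inclusion of the constants. By Proposition 5, $H^d(\Sigma;\mathbb R)=\mathbb R$ is a direct summand of zero, which is absurd.

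Hence some fibre $g^{-1}(x)$ contains a continuum of positive diameter. For small $\delta$, its $\delta$-neighbourhood in $\mathcal Z$ has volume at least $c\delta^{d-1}$. This neighbourhood is mapped into $B(x,C\delta^\alpha)$. Since $g$ preserves measure, $\delta^{d-1}\le C\delta^{\alpha n}$. Letting $\delta\to0$ proves the claim. □

### C.4. Proof to Theorem 4

**Theorem 4.** *Let $3\le d<n$ and $0<\alpha<(d-1)/n$. There are a stable encoder $\kappa$ from $[0,1]^n$ to $[0,1]^d$ and an $\alpha$-Hölder generator $g$ with $\kappa_x(g^{-1}(x))=1$ for all $x$. For every data distribution on $[0,1]^n$, this pair is perfect with the adapted latent distribution $\int\kappa_x\,d\mathbb P_{\mathcal X}$.*

**Remark 2.** *Piecewise linear interpolation of an $\alpha$-Hölder generator has error $\epsilon$ with $L\le C\epsilon^{1-1/\alpha}$. So Eq. (S14) forces $\alpha\le(d-1)/(n-1)$ for every latent distribution. With a stable encoder and adaptive latents, the optimal exponent of $L$ in $1/\epsilon$ lies between $(n-d)/(d-1)$ and $(n-d+1)/(d-1)$.*

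*Proof.* We combine the branching strands of Laakso (2000) with a multiscale colouring as in Assouad (1983). In this proof $|\cdot|$ is the maximum norm.

#### C.4.1. The encoder

Let $R\ge10$ be a large integer, and set

$$m=d-1,\qquad B=10\lceil(10R)^{n/m}\rceil,\qquad\delta=\frac1{100B},\qquad\ell=\frac1{2R}.$$

Then $\delta<\ell$. The *colours* are the elements of $(\mathbb Z/10R\mathbb Z)^n$. Give them distinct rest positions in $10\mathbb Z^m\cap[0,B]^m$.

In the first two coordinates of $\mathbb R^m$, let $\Gamma$ be the polygonal path through

$$(5,5),\ (5,5\delta),\ (5\delta,5\delta),\ (5\delta,5\delta^2),\ \dots,$$

together with its limit $0$. For $w\in\Gamma$ and $j\ge1$, either $w_1\ge5\delta^{j-1}$, or $w_2=5\delta^j$, or $|w|\le5\delta^j$. In each case,

$$|w+\delta^ja|\ge5\delta^j\qquad\text{for all }a\in10\mathbb Z^m\text{ with }0<|a|\le B.\tag{S15}$$

Number the neighbouring pairs of colours $(c,c+e_i)$ by $b=1,2,\dots$, and put $s_b=1/2+\ell^b$. Choose disjoint time windows around the points $s_b$, all inside $[1/3,2/3]$.

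We define $1$-periodic Lipschitz curves $\gamma_c:\mathbb R\to[0,2B]^m$. Outside the windows, all colours rest. In the window of the pair $(c,c')$ with number $b$, only $c$ moves.

1. It travels to the rest position of $c'$ shifted by $(5,5,0,\dots,0)$, staying at distance at least $5$ from all other colours. To do so, it first shifts by this vector, and then keeps one of its first two coordinates congruent to $5$ modulo $10$.
2. It follows the translate of $\Gamma$ and meets $c'$ at time $s_b$.
3. It returns the same way.

The length of $\Gamma$ from $w$ to $0$ is at most $2|w|$. We can therefore choose the speed so that the offset $w\in\Gamma$ at time $s$ satisfies

$$|w|\ge40B\,|s-s_b|.\tag{S16}$$

Given $x$, round each coordinate $y$ of $R^kx$ to $\lfloor y\rfloor+1$ with probability $\psi(y-\lfloor y\rfloor-1/2)$, and to $\lfloor y\rfloor$ otherwise. Do this independently for all coordinates and all levels $k\ge1$. Let $c_k$ be the resulting vector modulo $10R$. With an independent uniform $t\in[0,1]$, let $\kappa_x$ be the law of

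$$z=\Big(\sum_{k\ge1}\delta^k\gamma_{c_k}(t/\ell^k),\ t\Big)\in[0,1]^d.\tag{S17}$$

Since $\delta<\ell$, these strands are Lipschitz in $t$, uniformly in the colours.

#### C.4.2. Stability

Vary the law of one rounding at level $k$, with $y$ between two consecutive integers, and condition on all other roundings. The code lies on two strands with weights $1-\psi$ and $\psi$. The strands coincide at the times $\ell^k(s_b+\mathbb Z)$, for the appropriate $b$.

Cut $[0,1]$ at these times. Over each resulting interval, the two strands form one path through a meeting point. Parametrize it by an interval of length at most $2\ell^k$, with density $1-\psi$ on one half and $\psi$ on the other. Varying $y$ at unit speed needs a flux of at most $\ell^k\psi'$.

By the bound on $\psi'$ and Proposition 1, changing $y$ to $y'$ costs at most $C\ell^k|y-y'|$ in $W_p$. We change the roundings one at a time, noting that the levels beyond $K$ move the code by only $O(\delta^K)$. This gives

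$$W_p(\kappa_x,\kappa_{x'})\le C\sum_k(\ell R)^k|x-x'|\le C|x-x'|.$$

#### C.4.3. The generator

Let $z,z'$ be codes of distinct points $x,x'$. Choose $K\ge1$ with $3R^{-K}<|x-x'|\le3R^{1-K}$. In some coordinate, the roundings at level $K$ differ by an integer between $2$ and $3R+2$. So the colours $c_K,c'_K$ are neither equal nor neighbours.

We claim that $|z-z'|\ge\delta^K$ if the two codes have the same $t$. We use the tail bound $\sum_{j\ge1}2B\delta^j<1$. Let $k\le K$ be the first level at which the colours differ. If their positions at time $t/\ell^k$ are at least $5$ apart, then $|z-z'|\ge4\delta^k$.

Otherwise the colours form a neighbouring pair $b$, and their offset is $\pm w$ with $w\in\Gamma$. Then $k<K$. Let $k+j\le K$ be the next level at which the colours differ.

- If $|w|\ge4B\delta^j$, level $k$ dominates, and $|z-z'|\ge B\delta^{k+j}$.
- If $|w|<4B\delta^j$, Eq. (S16) places $t/\ell^k$ within $\ell^j/10$ of $s_b+\mathbb Z$. The number $s_b/\ell^j$ is within $\ell$ of an integer. So all colours rest at time $t/\ell^{k+j}$, and Eq. (S15) gives $|z-z'|\ge4\delta^{k+j}$.

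This proves the claim. Since the strands are uniformly Lipschitz, $|z-z'|\ge c\delta^K$ for arbitrary times. Therefore

$$|x-x'|\le C|z-z'|^{\log R/\log(1/\delta)}.$$

The exponent tends to $(d-1)/n$ as $R\to\infty$. For large $R$, the data point is thus an $\alpha$-Hölder function of its code. Extend this function coordinatewise by McShane's formula, and truncate its values to $[0,1]$, to obtain $g$. □

### C.5. Proof to Corollary 1

**Corollary 1.** *Let $\kappa$ be the encoder of Theorem 1. For every $\epsilon>0$, some ReLU network $G$ satisfies $|G(z)-x|\le\epsilon$ for all $x$ and all $z\in\operatorname{supp}\kappa_x$. The encoder and its constant $8$ do not depend on $\epsilon$.*

*In contrast, let $\kappa_x$ be the law of $E(x,u)\in\mathbb R^d$, where the noise $u$ is independent of $x$ and $E$ is continuous in $x$. Then no continuous $G$ satisfies this bound with $\epsilon<1/2$.*

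*Proof.* For the first claim, approximate $g$ uniformly by a ReLU network.

For the second we follow the deterministic argument in Kvalheim & Sontag (2025). For almost every $u$, the bound holds on a countable dense set of $x$, and hence for all $x$. The cube contains a $d$-sphere of diameter $1$. By the Borsuk–Ulam theorem, $E(\cdot,u)$ identifies two antipodal points of it. Thus $2\epsilon\ge1$. □

### C.6. Proof to Lemma 1

**Lemma 1.** *If $\mathcal Z\Rightarrow\mathcal Y$ and $\mathcal Y\Rightarrow\mathcal X$, then $\mathcal Z\Rightarrow\mathcal X$.*

*Proof.* Let $\kappa$ and $\kappa'$ be the two encoders, with constants $A$ and $A'$. Compose the generators, and encode $x$ by $\int\kappa_y\,d\kappa'_x(y)$. Eq. (S2) is immediate. Integrating $W_p(\kappa_y,\kappa_{y'})^p$ against an optimal coupling of $\kappa'_x$ and $\kappa'_{x'}$ shows that the new encoder is $AA'$-stable. □

### C.7. Proof to Lemma 2

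**Lemma 2.** *Every edge from $\mathcal B$ to $\mathcal B'$ in C.1.4 has a field that vanishes outside $\mathcal B\cup\mathcal B'$ and satisfies Eq. (S10), with $C_N$ depending only on $N$.*

*Proof.* Rescale so that $h'=1$.

Suppose that two sets of volume at least $v$ lie in a convex set of diameter at most $3$. Take independent uniform points $Y_0,Y_1$ in them, and put $Y_t=(1-t)Y_0+tY_1$. The density of $Y_t$ is at most $8/v$. Hence

$$F=\int_0^1\mathbb E\big[(Y_1-Y_0)\,\delta_{Y_t}\big]\,dt$$

is a field bounded by $24/v$ and supported in the convex set. Its divergence is the density of $Y_0$ minus that of $Y_1$. It suffices to connect the uniform laws on $\mathcal B$ and $\mathcal B'$ by boundedly many such moves inside $\mathcal B\cup\mathcal B'$, with $v$ depending only on $N$.

Choose $r_0=r_0(N)<1$ such that every $H_\lambda$ varies by at most $1/(4N)$ over distance $r_0$. Each band is the union of six convex pieces, one in each simplex.

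The main diagonal of the cube contains a point where $H=(j-\frac12)/N$. The ball of radius $r_0$ about this point, intersected with the cube, is convex and lies in band $j$. It meets each of the six pieces in volume at least $cr_0^3$. This connects the six pieces to one another, and hence to their mixture, the uniform law on the band.

For a label edge, the union of the two bands within one simplex is convex. One more move suffices.

For a face edge normal to $e_l$, we have $\lambda_l=0$. When the two other coordinates both equal $t$, Eq. (S9) gives $\varphi_\lambda=t$. So the common face contains a point where the function $H$ of the first cube equals $(j-\frac12)/N$. The ball of radius $r_0$ about it, intersected with the union of the two cubes, is convex. It lies in $\mathcal B\cup\mathcal B'$, because the two definitions of $H$ differ by at most $1/(4N)$ on the face. It meets some piece of each band in volume at least $cr_0^3$, which supplies the remaining moves. □

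### C.8. Proof to Lemma 3

**Lemma 3.** *Let $\mathcal X$ be a closed connected Riemannian manifold, and let $\phi\ge0$ be Lipschitz on $\mathcal X\times[0,1]^3$. Suppose that, for every $x$, $\max_y\phi(x,y)=r>0$ and the sets $\{y:\phi(x,y)>a\}$, $0\le a<r$, are connected. Put $s=4p$. Let $\rho(x,\cdot)$ be probability densities comparable to $\phi^s$, whose local Lipschitz constant in $x$ is at most $C\phi^{s-1}$. Then $x\mapsto\rho(x,y)\,dy$ is stable.*

*Proof.* Let $x_t$ be a unit-speed geodesic. At almost every time, $\dot\rho=\partial_t\rho(x_t,\cdot)$ has integral zero and satisfies $|\dot\rho|\le C\phi^{s-1}$. Fix such a time, a smooth function $f$, and a point $y_*$ with $\phi=r$. Put

$$I_k=\int_{\{\phi\ge2^{-k-2}r\}}|\nabla f|\,dy,\qquad k\ge0.$$

Use dyadic cubes of side $2^{-k-k_0}$. Here $k_0$ is fixed so that $\phi$ varies by less than $2^{-k-2}r$ on any block of $3\times3\times3$ cubes.

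The set $\{\phi>2^{-k-1}r\}$ is connected. So any two cubes $Q,Q'$ that meet it are joined by a chain of distinct touching cubes that also meet it. The Poincaré inequality on the blocks along the chain gives

$$|\langle f\rangle_Q-\langle f\rangle_{Q'}|\le C4^kI_k.$$

Take nested cubes $Q_k\ni y_*$. The Poincaré inequality on $Q_0$ gives $|\langle f\rangle_{Q_k}-\langle f\rangle_{Q_0}|\le C8^kI_k$. Together with the Poincaré inequality on each cube, these bounds yield

$$\int_{\{\phi>2^{-k-1}r\}}|f-\langle f\rangle_{Q_0}|\,dy\le C8^kI_k.$$

Sum over the layers $2^{-k-1}r<\phi\le2^{-k}r$, and use $s-4=s/q>0$:

$$\Big|\int f\dot\rho\,dy\Big|\le C\sum_k2^{-k(s-4)}I_k\le C\int|\nabla f|\,\phi^{s/q}\,dy\le C\|\nabla f\|_{L^q(\rho)}.$$

The constants are uniform in $x$. Apply this inequality to test functions of $(t,y)$ on a time interval of length $T$. The Hahn–Banach theorem gives a velocity field that solves the continuity equation and has norm at most $CT^{1/p}$ in $L^p(\rho\,dy\,dt)$. By Proposition 1 and Hölder's inequality, the endpoint laws are at distance at most $CT$ in $W_p$. □
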